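\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Rp}{R^{*p}}
\newcommand{\Rs}{R^{*s}}
\newcommand{\Rq}{\widetilde{R}^{*p}}
\newcommand{\RY}{R^{\mathrm{YMA}}}

\title{Demand Private Coded Caching\\ with $N+K-1$ Virtual Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamath showed that demand private coded caching with $N$ files and $K$ users can attain the rate of the Yu--Maddah-Ali--Avestimehr (YMA) scheme for $NK$ users. This number was later lowered to $NK-K+1$. We lower it to $N+K-1$ in the same model. Our scheme is binary and is \emph{strongly private}: demands stay hidden from any coalition, even one that knows all the files. For $N\le K$, it follows that a private rate of at most $4/3$ times the non-private YMA rate for $K$ users is achievable, and this constant is best possible. For $N>K$, the same bound holds under ordinary demand privacy if the server may keep a secret permutation. Exchanging the roles of cache and broadcast gives a second scheme. When $K\ge 2N-2$, the two schemes determine the first two segments of the optimal private trade-off and the last two segments of the optimal strongly private trade-off. For all $N,K\ge2$, the rate $1-M/N$ is attainable with strong privacy if and only if $M\ge NK/(K+1)$. The converses for strong privacy assume keys of negligible length.
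\end{abstract}

\section{Introduction}

In coded caching~\cite{MN}, a server with $N$ files fills the caches of $K$ users, each of size $M$ files, and later answers their requests with one broadcast. The YMA scheme~\cite{Yu18} has the lowest rate among schemes with uncoded placement. Its decoders need the whole demand vector, so it exposes every request to every user.

Kamath~\cite{Kamath}, and independently Wan and Caire~\cite{WC}, removed this leak by hiding each user among $N$ virtual users. The scheme of~\cite{Kamath} has the YMA rate for $NK$ users. It was shown there to be within a factor of 2 of a non-private scheme for $K$ users when $N\le K$ or $M\ge N/K$. This gave order optimality within factors of 8 and 4. The scheme was also shown to be optimal for $M\ge N-1/K$.

Gurjarpadhye \emph{et al.}~\cite{GRKDK} reduced the number of virtual users to $NK-K+1$. They also allowed the server to use secret randomness in the placement. In that model they solved the two-user case and proved gaps of 3 for $N>K$ and 8 for $N\le K$. With such a secret, Lu \emph{et al.}~\cite{Lu26} use $K\min(N,K)$ virtual users. Yan and Tuninetti~\cite{YT} avoid virtual users by storing a key of up to one file in each cache, and their scheme resists collusion.

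Exact results are known near both ends of the memory range. For $N\le K$, the optimal rate is $N(1-M)$ when $M\le 1/(NK-K+1)$~\cite{NR}, and more generally when $M\le 1/(K+1)$~\cite{Lu25}. A second segment is known for $N\le K\le 2N-2$~\cite{Lu25} and for $N=2$~\cite{Lu24}. Xu \emph{et al.}~\cite{Xu} found the last two segments for $N,K\ge3$, using caches stored in secret bases.

Our main result, Theorem~\ref{Thm_main}, replaces the product $NK$ by the sum $N+K-1$. It holds in the original model of~\cite{Kamath}, with independent keys and no server secret, and it protects against coalitions that know the library. The same theorem gives a second scheme suited to small caches. Theorem~\ref{Thm_secret} reduces the count to $2K-1$ for $N>K$ when a server secret is allowed. Theorem~\ref{Thm_tight} replaces the factor of 2 above by the sharp constant $4/3$, using the secret only when $N>K$. It also gives a second small-cache segment for all $K\ge 2N-2$, and exact large-cache results under strong privacy.

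Several ingredients come from earlier work. Masking a demand by a random vector is due to~\cite{YT}. The broadcast of our first scheme is the YMA message for linear-function demands~\cite{LFR}. We write it in the language of exterior algebra, which has been used for regenerating codes~\cite{DLW}. The second scheme resembles interference alignment~\cite{CJ}. Our contribution is to let the mask choose the direction in which each file is differentiated before it is cached. The mask then costs no memory, and all users can share the same $N-1$ extra dimensions.

Section~\ref{sec_problem} fixes the model. Section~\ref{sec_results} states the results, Section~\ref{sec_proofs} proves them, and Section~\ref{sec_discuss} compares them with other schemes.

\section{Problem formulation and definitions}
\label{sec_problem}

Throughout, $N,K\ge2$ and $[N]=\{1,\dots,N\}$. The files $\overline W=(W_1,\dots,W_N)$ are uniform strings of $F$ bits, and the demands $D_1,\dots,D_K$ are uniform on $[N]$. User $k$ shares a key $S_k$, from a finite alphabet, with the server. Files, demands and keys are mutually independent.

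The cache $Z_k$ consists of $S_k$ and at most $MF$ bits computed from $(S_k,\overline W)$. The broadcast $X$ has at most $RF$ bits and is computed from the files, keys and demands. For every $k$ we require
\begin{align}
H(W_{D_k}\mid Z_k,X,D_k)&=0, \label{Eq_dec}\\
I(D_{[K]\setminus\{k\}};Z_k,X,D_k)&=0. \label{Eq_priv}
\end{align}
Let $\Rp(N,K,M)$ be the infimum of the rates of such schemes over all $F$. This is the trade-off studied in~\cite{Kamath}.

We use two variants. First, a scheme is \emph{strongly private} if
\begin{align}
I(D_{[K]\setminus T};Z_T,D_T,X,\overline W)=0\qquad\text{for all }T\subseteq[K]. \label{Eq_strong}
\end{align}
This is the notion of~\cite{YT}, and the scheme of~\cite{Kamath} satisfies it \cite[Remark~2]{GRKDK}. Let $\Rs(N,K,M)$ be the infimum of the limiting rates of sequences of strongly private schemes whose keys have $o(F)$ bits.

Second, as in~\cite{GRKDK,Lu26,Xu}, we may let the caches and the broadcast depend on an independent \emph{server secret} $P$. Let $\Rq(N,K,M)$ be the resulting trade-off under \eqref{Eq_dec} and \eqref{Eq_priv}. Then
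\begin{align}
\Rq(N,K,M)\le\Rp(N,K,M)\le\Rs(N,K,M). \label{Eq_order}
\end{align}
Memory sharing is valid in all three settings: schemes run on disjoint parts of the files with independent randomness produce views that are independent given the demands.

We set $\binom nk=0$ unless $0\le k\le n$. For $J\le L$ and $0\le t\le L$, define
\begin{align}
\rho_J(L,t)=\frac{\binom{L}{t+1}-\binom{L-J}{t+1}}{\binom Lt}
=\sum_{j=1}^{J}\frac{\binom{L-j}{t}}{\binom Lt}. \label{Eq_rho}
\end{align}
The non-private YMA rate $\RY(N,L,M)$ for $L$ users is the piecewise linear function through the points $(Nt/L,\rho_{\min(N,L)}(L,t))$, $t=0,\dots,L$ \cite[Definition~1]{Yu19}.

\section{Main results}
\label{sec_results}

The pairs $(M,R)=(0,N)$ and $(N,0)$ are strongly private, since the server can send or cache the whole library. We begin with a less obvious pair.

\begin{example}
Let $N=K=3$. We use binary polynomials in five variables $x_1,x_2,x_3,y_1,y_2$ whose squares are zero, and we put $y_3=y_1+y_2$. Each file has 10 bits and is read as a cubic form. The key of user $k$ is a uniform even-weight vector $(s_{k,1},s_{k,2},s_{k,3})$. The user stores $\delta_kW_1,\delta_kW_2,\delta_kW_3$, where
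\[
\delta_k=\frac{\partial}{\partial x_k}+s_{k,1}\frac{\partial}{\partial y_1}+s_{k,2}\frac{\partial}{\partial y_2}.
\]
Each of these derivatives takes 6 bits, so $M=9/5$.

For every $k$, the server flips bit $D_k$ of the key and announces the result $(c_{k,1},c_{k,2},c_{k,3})$. It then sends the 5 bits of the quartic form $Y=\sum_n\ell_nW_n$, where $\ell_n=y_n+\sum_kc_{k,n}x_k$. Since $\delta_k\ell_n=1$ exactly when $n=D_k$, the product rule gives
\[
W_{D_k}=\delta_kY+\sum_n\ell_n\,\delta_kW_n .
\]
The announced vectors are independent of the demands. For long files, one set of keys serves all blocks, and the rate tends to $1/2$. At this memory, the virtual-user schemes of~\cite{Kamath} and~\cite{GRKDK} have rates $17/30$ and $41/75$. The pair $(9/5,1/2)$ meets the converse $5M+8R\ge13$ of~\cite{Xu}.
\end{example}

For integers $L\ge N+K-1$ and $0\le t\le L-1$, put $\gamma=\binom{L-K-1}{t-K-1}$ and
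\begin{align}
\alpha(L,t)=N\,\frac{\binom{L-1}{t-1}-\gamma}{\binom Lt-\gamma},\qquad
\beta(L,t)=\frac{\binom{L}{t+1}-\binom{L-N}{t+1}}{\binom Lt-\gamma}. \label{Eq_ab}
\end{align}

\begin{theorem}
\label{Thm_main}
For $0\le t\le L-1$, the following pairs are achievable with strong privacy, using $N-1$ key bits per user and no server secret:
\begin{enumerate}
\item $(M,R)=(\alpha(L,t),\beta(L,t))$, for every $L\ge N+K-1$;
\item $(M,R)=(\beta(L,t),\alpha(L,t))$, for $L=NK-K+1$.
\end{enumerate}
\end{theorem}

Share memory between the first pair and $(N,0)$, with weight $\gamma/\binom Lt$ on the latter. The result is $(Nt/L,\rho_N(L,t))$, which gives the following.

\begin{corollary}
\label{Cor_main}
For every $L\ge N+K-1$ and $0\le M\le N$,
\[
\Rp(N,K,M)\le\Rs(N,K,M)\le\RY(N,L,M).
\]
\end{corollary}

The case $L=NK$ is \cite[Theorem~1]{Kamath}, and the case $L=NK-K+1$ is \cite[Theorem~2]{GRKDK}. The value $N+K-1$ is below the latter by $(N-2)(K-1)$.

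\begin{theorem}
\label{Thm_secret}
Let $N>K$, $L\ge 2K-1$ and $0\le t\le L$. With a server secret, the pair $(Nt/L,\rho_K(L,t))$ is achievable under \eqref{Eq_dec} and \eqref{Eq_priv}.
\end{theorem}

The next theorem measures the quality of these schemes. Its converse statements allow nonlinear placement and delivery.

\begin{theorem}
\label{Thm_tight}
The trade-offs have the following properties.
\begin{enumerate}
\item For all $0\le M\le N$,
\begin{align*}
\Rp(N,K,M)\le\Rs(N,K,M)&\le\tfrac43\,\RY(N,K,M) &&\text{if }N\le K,\\
\Rq(N,K,M)&\le\tfrac43\,\RY(N,K,M) &&\text{if }N>K.
\end{align*}
Equality holds for $N=K=2$ and $M=1$. If $M\ge rN/K$ for an integer $r\ge1$, the factor $4/3$ can be replaced by $(2r+2)/(2r+1)$.

\item If $K\ge2N-2$ and $0\le M\le\frac{2(NK-K+1)}{K(K+1)(2N-3)}$, then all three trade-offs in \eqref{Eq_order} equal
\[
N\max\left\{1-M,\;1-\frac{KM}{K+2}-\frac{2}{(K+1)(K+2)}\right\}.
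\]

\item For all $N,K\ge2$, we have $\Rs(N,K,M)=1-M/N$ if and only if $M\ge NK/(K+1)$. If $K\ge2N-2$ and $1-\frac MN\le\frac{2(N+K-2)}{(K+1)(K+2N-4)}$, then
\[
\Rs(N,K,M)=\max\left\{1-\frac MN,\;\frac{K+2}{K}\Big(1-\frac MN\Big)-\frac{2}{K(K+1)}\right\}.
\]
\end{enumerate}
\end{theorem}

\section{Proofs of the results}
\label{sec_proofs}

\subsection{Proof of Theorem~\ref{Thm_main}}

Let $\cA=\FF[z_1,\dots,z_L]/(z_1^2,\dots,z_L^2)$. Let $\cA_t$ be its part of degree $t$, which has dimension $\binom Lt$. Every linear form has square zero, so any basis of $\cA_1$ can serve as the set of variables.

A linear map $\delta:\cA_1\to\FF$ extends to the operator $\delta=\sum_i\delta(z_i)\,\partial/\partial z_i$ on $\cA$. This is well defined because $\partial(z_i^2)/\partial z_i=0$ in characteristic two. It obeys the product rule $\delta(fg)=(\delta f)g+f\,\delta g$.

For a subspace $V\subseteq\cA_1$ of dimension $K+1$, let
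\[
I(V)=\{w\in\cA_t:\ zw=0\text{ for all }z\in V\}.
\]
Choose variables that include a basis of $V$. Then $I(V)$ is spanned by the monomials containing all $K+1$ of these basis elements, so $\dim I(V)=\gamma$. Both schemes rest on the following lemma.

\begin{lemma}
\label{Lem_alg}
Let $V_1,\dots,V_N\subseteq\cA_1$ have dimension $K+1$, and put $I_n=I(V_n)$. Let $\ell_n\in V_n$, $n\in[N]$, be linearly independent. Suppose that $\delta$ is nonzero on every $V_n$, and that $\delta\ell_n=\mathbf 1\{n=d\}$ for some $d\in[N]$. For $w_1,\dots,w_N\in\cA_t$, define
\[
Y=\sum_{n=1}^N\ell_nw_n,\qquad Q_n=\delta w_n+\delta I_n\in\delta\cA_t/\delta I_n .
\]
\begin{enumerate}
\item $Y$ lies in a space of dimension $\binom L{t+1}-\binom{L-N}{t+1}$ that depends only on $\ell_1,\dots,\ell_N$.
\item The space $\delta\cA_t/\delta I_n$ has dimension $\binom{L-1}{t-1}-\gamma$.
\item $Y,Q_1,\dots,Q_N$ determine $w_d$ modulo $I_d$.
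\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take $\ell_1,\dots,\ell_N$ as $N$ of the variables. Every monomial of $Y$ has degree $t+1$ and contains one of them. This proves 1).

Next choose variables with $\delta z_1=1$ and $\delta z_i=0$ for $i>1$. This shows that $\dim\delta\cA_t=\binom{L-1}{t-1}$. Pick $z\in V_n$ with $\delta z=1$. For $w\in I_n$ we have $0=\delta(zw)=w+z\,\delta w$. Hence $\delta$ is injective on $I_n$, which proves 2).

Any representative of $Q_n$ has the form $\delta w_n'$ with $w_n'\in w_n+I_n$. Since $\ell_nI_n=0$, we have $Y=\sum_n\ell_nw_n'$. The product rule gives
\begin{align}
\delta Y+\sum_n\ell_n\,\delta w_n'=\sum_n(\delta\ell_n)w_n'=w_d'. \label{Eq_leibniz}
\end{align}
The left side can be computed from $Y$ and the representatives. This proves 3).
\end{IEEEproof}

In both schemes the spaces $V_n$ are fixed and public. A file $W_n$ of $\binom Lt-\gamma$ bits is identified with an element of a fixed complement of $I_n$ in $\cA_t$. It is therefore determined by its class modulo $I_n$.

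The key $S_k=(s_{k,1},\dots,s_{k,N})$ is uniform over the even-weight vectors of $\FF^N$. The broadcast begins with the header $\bar c=(c_1,\dots,c_K)$, where
\begin{align}
c_{k,n}=s_{k,n}+\mathbf 1\{n=D_k\}. \label{Eq_c}
\end{align}
Each $c_k$ has odd weight.

\underline{\emph{Scheme for part 1):}}
Name $N+K-1$ of the variables $x_1,\dots,x_K,y_1,\dots,y_{N-1}$, and put $y_N=y_1+\dots+y_{N-1}$. Define
\[
V_n=\mathrm{span}(y_n,x_1,\dots,x_K),\qquad
\ell_n=y_n+\sum_{k=1}^Kc_{k,n}x_k,\qquad
\delta_k=\frac{\partial}{\partial x_k}+\sum_{n<N}s_{k,n}\frac{\partial}{\partial y_n}.
\]
User $k$ stores $\delta_kW_n+\delta_kI_n$ for every $n$. After the header, the server sends $Y=\sum_n\ell_nW_n$.

We check the hypotheses of Lemma~\ref{Lem_alg}. Since $S_k$ has even weight, $\delta_ky_n=s_{k,n}$ for all $n\in[N]$. By \eqref{Eq_c}, $\delta_k\ell_n=\mathbf 1\{n=D_k\}$. Also $\delta_kx_k=1$, so $\delta_k$ is nonzero on every $V_n$. Since each $c_k$ has odd weight, $\sum_n\ell_n=x_1+\dots+x_K$. This nonzero form contains no $y$ variable, while $\ell_n$ contains only $y_n$ among the $y$ variables for $n<N$. Hence $\ell_1,\dots,\ell_N$ are independent.

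By the lemma, user $k$ recovers $W_{D_k}$, the cache size is $\alpha(L,t)$, and $Y$ has normalized length $\beta(L,t)$.

\underline{\emph{Scheme for part 2):}}
Name the $NK-K+1$ variables $y$ and $x_{k,n}$, for $k\in[K]$ and $n\in[N-1]$. Put $x_{k,N}=y+\sum_{n<N}x_{k,n}$. Define
\[
V_n=\mathrm{span}(y,x_{1,n},\dots,x_{K,n}),\quad
\ell_{k,n}=x_{k,n}+s_{k,n}y,\quad
\delta=\frac{\partial}{\partial y}+\sum_{k}\sum_{n<N}c_{k,n}\frac{\partial}{\partial x_{k,n}}.
\]
User $k$ stores $\sum_n\ell_{k,n}W_n$. After the header, the server sends $\delta W_n+\delta I_n$ for every $n$.

Each $V_n$ has dimension $K+1$, and $\delta$ is nonzero on it because $\delta y=1$. Since $c_k$ has odd weight, $\delta x_{k,n}=c_{k,n}$ for all $n\in[N]$. Thus $\delta\ell_{k,n}=\mathbf 1\{n=D_k\}$. For fixed $k$, the forms $\ell_{k,n}$ sum to $y$. They therefore span $y,x_{k,1},\dots,x_{k,N-1}$ and are independent.

By the lemma, user $k$ recovers $W_{D_k}$. This time the cache size is $\beta(L,t)$ and the message has normalized length $\alpha(L,t)$.

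\underline{\emph{Long files and privacy:}}
Split long files into blocks, and use the same keys and header for all blocks. Their lengths are then negligible as $F\to\infty$.

In both schemes, $X$ is a function of $(\bar c,\overline W)$ and $Z_k$ is a function of $(S_k,\overline W)$. Hence $(Z_T,D_T,X,\overline W)$ is a function of
\[
\big(S_T,\ D_T,\ \overline W,\ (c_k)_{k\notin T}\big).
\]
Given $S_T$, $\overline W$ and all the demands, the vectors $c_k$, $k\notin T$, are independent and uniform over the odd-weight vectors. The displayed tuple is therefore independent of $D_{[K]\setminus T}$, which proves \eqref{Eq_strong}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{Thm_secret}}

We hide the file labels and pad the set of requested files, as in~\cite{Lu26}. We then apply the first scheme above, built for $K$ files and $K$ users, without taking quotients by the spaces $I_n$. Thus each file is an element of $\cA_t$, the keys lie in $\FF^K$, and $L\ge2K-1$ variables suffice.

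The secret consists of independent uniform permutations $\pi$ of $[N]$ and $\sigma$ of $[K]$. User $k$ stores $\delta_kW_n$ in position $\pi(n)$, for every $n\in[N]$. This takes memory $N\binom{L-1}{t-1}/\binom Lt=Nt/L$.

Given the demands, the server uses a fixed rule to choose $K$ distinct files that include all requested ones. It orders them by $\sigma$ as $(n_1,\dots,n_K)$. Define $j_k$ by $n_{j_k}=D_k$. The server runs the delivery for the files $W_{n_1},\dots,W_{n_K}$ and the demands $j_1,\dots,j_K$. It also announces the positions $\bar p=(\pi(n_1),\dots,\pi(n_K))$. Each user finds the required derivatives at these positions and decodes by \eqref{Eq_leibniz}. The rate tends to $\rho_K(L,t)$.

For privacy, let $\overline W'=(W_{\pi^{-1}(i)})_{i\in[N]}$. The pair $(Z_k,X)$ is a function of $j_k$ and
\[
\big(\overline W',\ \bar p,\ S_k,\ (c_i)_{i\ne k}\big).
\]
Condition on the demands and on $\sigma$. The files are independent and uniform, so $\overline W'$ is uniform and independent of $\pi$. The list $\bar p$ is a uniform list of $K$ distinct positions. The vectors $S_k$ and $c_i$, $i\ne k$, are uniform of the appropriate parity, and are independent of each other and of $(\overline W',\bar p)$. Hence the law of the displayed tuple depends on neither the demands nor $\sigma$.

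Finally, $j_k$ is a function of the demands and $\sigma$, and it is uniform on $[K]$ for every demand vector. So $(Z_k,X)$ is independent of the demands, which gives \eqref{Eq_priv}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{Thm_tight}}

We need two lower bounds, which differ by an exchange of $M$ and $R$. The first is of the type proved in~\cite{Lu25}, and we claim no novelty for it.

\begin{lemma}
\label{Lem_conv}
Let $0\le\theta\le\min\{1,2N/(K+2)\}$. Then
\begin{align}
\Rq(N,K,M)+(N-\theta)M&\ge N-\frac{\theta}{K+1}\qquad\text{if }K\ge N, \label{Eq_small}\\
M+(N-\theta)\Rs(N,K,M)&\ge N-\frac{\theta}{K+1}\qquad\text{for all }N,K\ge2. \label{Eq_large}
\end{align}
\end{lemma}

The proof is in the Appendix.

\underline{\emph{Proof of part 1):}}
Let $J=\min(N,K)$. Apply Corollary~\ref{Cor_main} if $N\le K$, and Theorem~\ref{Thm_secret} if $N>K$, in both cases with $L=2K$. At $M=Nt/K$ this achieves the rate $\rho_J(2K,2t)$, while the non-private rate is $\rho_J(K,t)$. The two rates agree for $t=0$ and $t=K$.

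Let $1\le t\le K-1$, and put
\[
a_j=\binom{K-j}{t}\Big/\binom Kt,\qquad b_j=\binom{2K-j}{2t}\Big/\binom{2K}{2t}.
\]
For $j\le K-t$ we have $a_j=\prod_{i=0}^{j-1}(1-\frac{t}{K-i})$. For $j\le2K-2t$ we have $b_j=\prod_{i=0}^{j-1}(1-\frac{2t}{2K-i})$. Each sequence vanishes beyond its stated range.

Since $\frac{t}{K-i}\ge\frac{2t}{2K-i}$, the ratio $a_j/b_j$ is non-increasing on $1\le j\le2K-2t$. Its mean with weights $b_j$ over an initial segment is therefore at least its mean over the whole range. By \eqref{Eq_rho},
\[
\frac{\rho_J(K,t)}{\rho_J(2K,2t)}
=\frac{\sum_{j=1}^Ja_j}{\sum_{j=1}^Jb_j}
\ge\frac{\sum_{j\ge1}a_j}{\sum_{j\ge1}b_j}
=\frac{(K-t)/(t+1)}{(2K-2t)/(2t+1)}
=\frac{2t+1}{2t+2}.
\]
The function $\RY(N,K,\cdot)$ is linear between consecutive points $Nt/K$. Memory sharing now gives both the factor $4/3$ and its refinement.

For $N=K=2$ and $M=1$, inequality \eqref{Eq_small} with $\theta=1$ gives $\Rq\ge2/3$, the value found in~\cite{KRD}. Since $\RY(2,2,1)=1/2$, the factor $4/3$ is attained.

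\underline{\emph{Proof of part 2):}}
We evaluate \eqref{Eq_ab} at the last two values of $t$. Note that $1-\alpha/N=\binom{L-1}{t}/(\binom Lt-\gamma)$. For $t=L-1$, the denominator is $K+1$, so
\begin{align}
1-\frac\alpha N=\beta=\frac1{K+1}. \label{Eq_pt1}
\end{align}
For $t=L-2$, the denominator is $\binom L2-\binom{L-K-1}{2}=(K+1)(2L-K-2)/2$, so
\begin{align}
1-\frac\alpha N=\frac{2(L-1)}{(K+1)(2L-K-2)},\qquad
\beta=\frac{2L}{(K+1)(2L-K-2)}. \label{Eq_pt2}
\end{align}
Using $(K+2)(L-1)=KL+(2L-K-2)$, we see that both points satisfy
\begin{align}
(K+2)\Big(1-\frac\alpha N\Big)=K\beta+\frac2{K+1}. \label{Eq_line}
\end{align}

Now take $L=NK-K+1$ and $(M,R)=(\beta,\alpha)$. The value of $\beta$ in \eqref{Eq_pt2} is the right end of the memory interval in part~2). Memory sharing among $(0,N)$, \eqref{Eq_pt1} and \eqref{Eq_pt2} achieves the stated rate with strong privacy.

The condition $K\ge2N-2$ implies $K\ge N$ and $2N/(K+2)\le1$. So \eqref{Eq_small} applies with $\theta=0$ and with $\theta=2N/(K+2)$. These choices give the two terms of the maximum, and \eqref{Eq_order} completes the proof.

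\underline{\emph{Proof of part 3):}}
Take $L=N+K-1$ and $(M,R)=(\alpha,\beta)$, and write $\mu=1-M/N$. Memory sharing between \eqref{Eq_pt1} and $(N,0)$ achieves the rate $\mu$ for $\mu\le1/(K+1)$. Inequality \eqref{Eq_large} can be rewritten as
\[
\Rs(N,K,M)\ge\mu+\frac{\theta}{N-\theta}\Big(\mu-\frac1{K+1}\Big).
\]
The choice $\theta=0$ gives $\Rs\ge\mu$. Any admissible $\theta>0$ gives $\Rs>\mu$ when $\mu>1/(K+1)$. This proves the first claim.

If $K\ge2N-2$, take $\theta=2N/(K+2)$, so that $\theta/(N-\theta)=2/K$. The lower bound is then the line \eqref{Eq_line}. Memory sharing between \eqref{Eq_pt1} and \eqref{Eq_pt2} attains it on the stated interval. \hfill$\blacksquare$

\begin{remark}
Let $J=\min(N,K)$, $L=J+K-1$ and $p=M/N$. Mix the points $(Nt/L,\rho_J(L,t))$ with weights $\binom Ltp^t(1-p)^{L-t}$. By \eqref{Eq_rho}, this gives the rate $\sum_{j=1}^J(1-p)^j$ at memory $M$. Yu \emph{et al.} proved that this expression is at most $2.00884$ times the optimal non-private rate \cite[Remark~3 and Section~IV-A]{Yu19}. Hence our rates are within that factor of the private optimum, with a server secret when $N>K$. The constant comes entirely from~\cite{Yu19}, and for $N\le K$ the same argument applies to the scheme of~\cite{Kamath}.
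\end{remark}

\section{Discussion and comparison}
\label{sec_discuss}

\begin{enumerate}
\item Consider $N=5$ and $K=10$, a case plotted in~\cite{Kamath}. Our first scheme with $L=14$ and $t=5$ has rate $417/286\approx1.46$ at $M=25/14$, where the scheme of~\cite{Kamath} has about $1.56$. Our second scheme with $t=19$ has rate about $2.32$ at $M\approx1.07$, where that scheme has about $2.53$. For $N>K$, Theorem~\ref{Thm_secret} uses $2K-1$ virtual users in place of the $K^2$ in~\cite{Lu26}.

\item Part~2) of Theorem~\ref{Thm_tight} extends the exact small-cache trade-off past $M=1/(K+1)$ for $N\ge3$ and $K>2N-2$. The second-segment results of~\cite{Lu24,Lu25} do not cover these parameters. For $N=2$, parts~2) and~3) give the intervals $[0,2/K]$ and $[2(K-1)/(K+1),2]$ of~\cite{Lu24}.

\item The scheme of~\cite{Kamath} reaches the rate $1-M/N$ at $M=N-1/K$. Part~3) moves this threshold to $NK/(K+1)$ with the same privacy guarantee, and shows that it can move no further when keys are short. For $N,K\ge3$, the scheme of~\cite{Xu} reaches this rate at the smaller memory $N-N(N-1)/(NK-K+1)$, using a server secret and condition \eqref{Eq_priv} only. Thus $\Rs>\Rq$ between these two thresholds.

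\item Our schemes are not the best in every regime. The scheme of~\cite{YT} can be better when $N$ is much larger than $K$. Under \eqref{Eq_priv} with a server secret, the schemes of~\cite{GRKDK,Lu25,Xu} are better in parts of the memory range. The full trade-off remains open for all three notions of privacy.
\end{enumerate}

\appendices
\section{Proof of Lemma~\ref{Lem_conv}}

The users take turns requesting one file, as in the converses of~\cite{Yu19,Lu25,Xu}.

Fix a scheme with memory $M$ and rate $R$. Let $\Theta$ consist of all keys and the server secret, if there is one. Let $X_d$ be the broadcast for the demand vector $d$. Write $h(A\mid B)=H(A\mid B,\Theta)/F$ and $U=(W_1,\dots,W_{N-1})$.

For any functions $A_1,\dots,A_m,B_1,\dots,B_m$ of $(\overline W,\Theta)$,
\begin{align}
1\ge h(A_1,\dots,A_m\mid U)
&\ge\sum_{j=1}^m h(A_j\mid A_1,\dots,A_{j-1},B_j,U)\notag\\
&\ge\sum_{j=1}^m\Big[h(A_j\mid B_j,U)-\sum_{i<j}h(A_i\mid B_j,U)\Big]. \label{Eq_chain}
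\end{align}
Every inequality below also holds after relabelling the users and the files. To \emph{average} means to average over all such relabellings. The assumption on $\theta$ is equivalent to
\begin{align}
0\le\theta\le1,\qquad \theta K/2\le N-\theta. \label{Eq_theta}
\end{align}

\underline{\emph{Proof of \eqref{Eq_small}:}}
By \eqref{Eq_dec} and \eqref{Eq_priv}, the law of $(Z_k,X_d,W_{d_k})$ depends on $d$ only through $d_k$. Since $S_k$ is part of $Z_k$, the quantity
\[
v_{k,n}=H(W_n\mid X_d,S_k)/F
\]
is the same for all $d$ with $d_k=n$. For such $d$,
\begin{align}
h(W_n\mid X_d)\le v_{k,n},\qquad h(Z_k\mid X_d,W_n)\le M-v_{k,n}. \label{Eq_v}
\end{align}
The first bound holds because conditioning reduces entropy. For the second, decodability gives
\[
H(Z_k\mid X_d,W_n,S_k)=H(Z_k\mid X_d,S_k)-Fv_{k,n}\le F(M-v_{k,n}).
\]
Let $v$ be the mean of the $v_{k,n}$. Then $v\le M$.

Since $K\ge N$, some $d$ requests every file. For this $d$ we have $N-R\le h(\overline W\mid X_d)\le\sum_nh(W_n\mid X_d)$. Using \eqref{Eq_v} and averaging gives
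\begin{align}
N-R\le Nv. \label{Eq_s1}
\end{align}

Apply \eqref{Eq_chain} with $m=K+1$ and the following choices. For $j\le K$, let $A_j=Z_j$. Let $B_j$ be a broadcast in which user $j$ requests file $N$ and the other users together request exactly the files in $[N-1]$. Let $A_{K+1}=W_N$, and let $B_{K+1}$ be a broadcast whose set of requested files is $[N-1]$.

For every $j$, the pair $(A_j,B_j)$ determines $W_N$. Hence
\[
h(A_j\mid B_j,U)\ge h(W_N\mid B_j,U)\ge N-R-\sum_{n<N}h(W_n\mid B_j).
\]
Every file $n<N$ is requested in $B_j$, so the first bound in \eqref{Eq_v} applies to each term of the sum. For $i<j$, user $i$ requests a file of $U$ in $B_j$, so the second bound applies to $h(A_i\mid B_j,U)$. Averaging \eqref{Eq_chain} gives
\[
1\ge(K+1)\big(N-R-(N-1)v\big)-\binom{K+1}{2}(M-v),
\]
that is,
\begin{align}
N-R\le(N-1)v+\frac K2(M-v)+\frac1{K+1}. \label{Eq_s2}
\end{align}
Add $\theta$ times \eqref{Eq_s2} to $1-\theta$ times \eqref{Eq_s1}. By \eqref{Eq_theta} and $v\le M$,
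\[
N-R\le(N-\theta)v+\frac{\theta K}2(M-v)+\frac\theta{K+1}\le(N-\theta)M+\frac\theta{K+1}.
\]
This proves \eqref{Eq_small}, with no restriction on the size of $\Theta$.

\underline{\emph{Proof of \eqref{Eq_large}:}}
Suppose now that the scheme is strongly private, and let $\varepsilon=H(\Theta)/F$. By \eqref{Eq_strong} with $T=\emptyset$, the law of $(X_d,\overline W)$ does not depend on $d$. Hence, for all $d$ and $d'$,
\begin{align}
h(X_d\mid U)\ge H(X_d\mid U)/F-\varepsilon\ge h(X_{d'}\mid U)-\varepsilon. \label{Eq_inv}
\end{align}
This is the only use of privacy in this part.

Let $v$ now be the mean of $h(W_n\mid Z_k)$ over $k$ and $n$. Let $u$ be the mean of $h(W_n\mid Z_k,W_{[N]\setminus\{n\}})$. If $d_k=n$, decodability gives
\begin{align}
h(X_d\mid Z_k,W_n)\le R-h(W_n\mid Z_k). \label{Eq_y}
\end{align}
In particular, $u\le v\le R$. Also,
\[
N-M\le h(\overline W\mid Z_1)\le\sum_{n<N}h(W_n\mid Z_1)+h(W_N\mid Z_1,U).
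\]
Averaging, and using $u\le v$ and $\theta\le1$, we get
\begin{align}
N-M\le(N-1)v+u\le(N-\theta)v+\theta u. \label{Eq_l1}
\end{align}

Let $X^{(0)}$ be the broadcast when all users request file 1. Let $X^{(k)}$ be the broadcast when user $k$ requests file $N$ and the others request file 1. Apply \eqref{Eq_chain} with $A_1=X^{(0)}$ and $B_1$ constant, and with $A_{k+1}=X^{(k)}$ and $B_{k+1}=Z_k$ for $k\in[K]$. Decodability, \eqref{Eq_inv} and \eqref{Eq_y} give, in turn,
\begin{align*}
h(X^{(k)}\mid Z_k,U)&\ge h(W_N\mid Z_k,U),\\
h(X^{(0)}\mid U)&\ge h(X^{(1)}\mid U)-\varepsilon\ge h(W_N\mid Z_1,U)-\varepsilon,\\
h(X^{(i)}\mid Z_k,U)&\le R-h(W_1\mid Z_k)\qquad(0\le i<k).
\end{align*}
Averaging \eqref{Eq_chain} yields $(K+1)u\le1+\varepsilon+\binom{K+1}2(R-v)$. Substitute this into \eqref{Eq_l1} and use \eqref{Eq_theta}:
\[
N-M\le(N-\theta)v+\frac{\theta K}2(R-v)+\frac{\theta(1+\varepsilon)}{K+1}
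\le(N-\theta)R+\frac{\theta(1+\varepsilon)}{K+1}.
\]
The keys have $o(F)$ bits, so $\varepsilon\to0$. This proves \eqref{Eq_large}. \hfill$\blacksquare$

\end{document}
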